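# Optimal Division and Remainder of Tristate Numbers Are NP-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tristate numbers (tnums) record which bits of a value are known, and the Linux BPF analyzer uses them to prove programs safe. Vishwanathan et al. proved its tnum addition optimal. They also reported that for division and remainder it declares every output bit unknown. We show that, in the worst case and as the bitwidth $n$ grows, no fast operator does much better unless P = NP. For each fixed $0<\varepsilon<1/2$, it is NP-hard to tell whether the optimal result has at most $n^\varepsilon$ or at least $(1-\varepsilon)n$ unknown bits. This holds for quotient and remainder with a constant dividend, and for remainder with a constant divisor. For the fourth case, quotient with a constant divisor, we give an optimal operator using $O(n^2)$ word operations. Enumerating divisors extends it to general division, and under the strong exponential time hypothesis the exponential base of this enumeration cannot be lowered. Unconditionally, a division circuit whose gate-by-gate three-valued evaluation is optimal needs $2^{n^{\Omega(1)}}$ gates.

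*Index terms:* abstract domains, known bits, eBPF, integer division, hardness of approximation.

## I. Introduction

Before a BPF program may run in the kernel, a static analyzer must prove it safe. One source of facts for this proof is the tnum domain, which describes each bit of a register as 0, 1, or unknown ($\mu$). Every instruction needs an abstract operator on tnums. An unsound operator admits dangerous programs, an imprecise one rejects safe programs, and a slow one delays loading.

Vishwanathan, Shachnai, Narayana, and Nagarakatte [1] showed that addition and subtraction require no compromise: a few machine instructions give the most precise sound answer. They also gave a fast multiplication operator, since improved by Edamana et al. [2]. For `div` and `mod`, they noted that precise operators are hard to design and that the analyzer returns $\mu\mu\cdots\mu$. Compilers use heuristics for these instructions, and further heuristics have been synthesized [3].

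This paper asks whether giving up is forced. *If nearly every bit of a quotient or remainder is determined by the input tnums, can a sound and fast operator always find even one percent of the bits?*

Unless P = NP, it cannot. With one constant operand, the picture is as follows.

| | Constant divisor | Constant dividend |
|---|---|---|
| `div` | optimal in $O(n^2)$ word operations | NP-hard to approximate |
| `mod` | NP-hard to approximate | NP-hard to approximate |

Our main contribution is the three hardness results (Theorem 10). Unless P = NP, every sound polynomial-time operator reports at least $(1-\varepsilon)n$ unknown bits on some inputs where at most $n^\varepsilon$ bits can vary. We also give the optimal operator for the easy case (Theorem 2), and upper and lower bounds on the cost of exact answers (Theorems 12–14).

We know of no earlier hardness result for the optimal forward operator of a single arithmetic instruction in this domain. Our lower bounds are worst-case and asymptotic in $n$. They do not exclude good heuristics at $n=64$.

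## II. Background

***The tnum domain.*** An $n$-trit tnum $P$ is a string over $\{0,1,\mu\}$. It is stored as two words: $P.v$ marks the 1s and $P.m$ marks the $\mu$s. Its concretization $\gamma(P)$ is the set of unsigned integers obtained by replacing each $\mu$ independently by a bit. We write $u(P)$ for the number of $\mu$s, and call $P$ *constant* if $u(P)=0$. The abstraction $\alpha(C)$ of a nonempty set $C$ has a $\mu$ where two members of $C$ differ, and their common bit elsewhere.

***Abstract operators.*** Let $x\ \mathrm{div}\ y=\lfloor x/y\rfloor$. As in BPF, a zero divisor gives quotient 0 and remainder $x$; our hard instances never divide by zero. The *optimal* operator [1], [5] for $\mathrm{op}\in\{\mathrm{div},\mathrm{mod}\}$ is
$$\mathrm{op}^*(P,Q)=\alpha(\{x\ \mathrm{op}\ y: x\in\gamma(P),\ y\in\gamma(Q)\}).$$
An operator is *sound* if its output contains all these concrete results. It must therefore output $\mu$ wherever $\mathrm{op}^*$ does. An operator here is a deterministic algorithm that accepts every bitwidth. Word operations act on $n$ bits and include division.

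***Complexity assumptions.*** The exponential time hypothesis (ETH) implies that 3-SAT with $m$ clauses has no $2^{o(m)}$-time algorithm [6]. The strong hypothesis (SETH) says that for every $\delta\in(0,1)$ there is a $k$ such that $k$-SAT on $\nu$ variables has no $(2-\delta)^\nu\,\mathrm{poly}(\nu)$-time algorithm [7].

***Challenges.*** Bit-vector satisfiability is hard because a formula can repeat variables and constrain results. A forward abstract operator allows neither. Each unknown bit occurs once, and every assignment to these bits contributes to the output. A reduction must make exponentially many failed assignments agree on almost all output bits, while a single successful assignment changes almost all of them.

## III. Optimality and Hardness of Abstract Division over Tnums

This section gives the constructions and the intuition behind them. Proofs not given here appear in full in the supplementary material (§VI).

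### A. Optimal Division by a Constant

***An example.*** Let $P=\mu00\mu000$, so $\gamma(P)=\{0,8,64,72\}$. Dividing by 7 gives $\{0,1,9,10\}$, whose abstraction is $\mu0\mu\mu$. The interval $[0,10]$ does not reveal the known bit in the middle.

***Key proof technique.*** Bit $k$ of $\lfloor x/c\rfloor$ says which half of the circle $\mathbb Z/2c$ contains $\lfloor x/2^k\rfloor$. Setting an unknown bit moves this point up or down by at most half the circle, so it cannot jump over the other half. As with the minimum and maximum carries of [1], two extremes decide the matter.

**Lemma 1. Slack lemma.** Let $c\ge1$ and $v=\lfloor P.v/2^k\rfloor$, and let $J$ be the set of positions of 1s in $\lfloor P.m/2^k\rfloor$. Write $2^j=q_jc+r_j$ with $0\le r_j<c$. Trit $k$ of $\mathrm{div}^*(P,c)$ is known if and only if
$$\sum_{j\in J,\ q_j\text{ odd}}(c-r_j)\ \le\ v\bmod c\ <\ c-\sum_{j\in J,\ q_j\text{ even}}r_j .$$

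Listing 1 checks these inequalities without overflow.

```
def tnum_div_const(tnum P, word c):        # c >= 1
    mask := 0
    for k in range(0, n):
        down := (P.v >> k) % c
        up   := c - 1 - down
        for each j with (P.m >> k)[j] == 1:
            q := (1 << j) / c
            r := (1 << j) % c
            if q is even and r <= up:
                up := up - r
            else if q is odd and c - r <= down:
                down := down - (c - r)
            else:
                mask[k] := 1
                break
    return tnum((P.v / c) & ~mask, mask)
```
*Listing 1. Division of a tnum by a constant.*

For a general divisor, run Listing 1 on each nonzero $c\in\gamma(Q)$ and join the results, including 0 if $0\in\gamma(Q)$. Since $\alpha$ maps unions to joins, no precision is lost.

**Theorem 2. Soundness and optimality of `tnum_div_const`.** Listing 1 computes $\mathrm{div}^*(P,c)$ in $O(n^2)$ word operations. Hence $\mathrm{div}^*(P,Q)$ can be computed in $O(n^22^{u(Q)})$ word operations.

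### B. Hardness of the Other Three Cases

All three reductions start from one problem: does the line $b=\lambda a$ meet $\gamma(A)\times\gamma(B)$?

**Definition 3. Line instances.** Let $\ell\ge3$ and $K=2^\ell$. A *line instance of size $\ell$* consists of an integer $\lambda$ and tnums $A,B$, with $B$ not constant, such that for all $a\in\gamma(A)$ and $b\in\gamma(B)$:

1. $a$ is odd and $a<K$;
2. $\lambda$ and $b$ are positive multiples of $K^4$ smaller than $K^5$;
3. $\lambda a<2b$.

Put $H=b-\lambda a$. The pair $(a,b)$ is a *hit* if $H=0$ and a *miss* otherwise.

Every instance has a miss, because $B$ is not constant. By conditions 2 and 3, every miss satisfies $K^4\le|H|<K^5$.

**Lemma 4. Encoding lemma.** From a 3-CNF formula with $m\ge2$ clauses, one can build in polynomial time a line instance that has a hit if and only if the formula is satisfiable. Its size satisfies $m\le\ell=O(m\log^2m)$.

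***Key proof technique.*** One unknown carry can make a whole word unknown, as in the sum of $11\cdots1$ and $0\cdots0\mu$ discussed in [1]. We cause this in many blocks at once. We write the output in a large base with small signed digits, so that most bits of a block merely repeat a sign. We then make almost all signs depend only on whether $(a,b)$ is a hit.

**Lemma 5. Padding lemma.** Let $z=2^L$ and $w<L$. Let $R=\sum_i d_iz^i\ge0$ be a finite sum with integers $|d_i|<2^w$. Call bits $iL+w,\dots,(i+1)L-1$ of $R$ its *$i$-th padding*. This padding is all 1s if the last nonzero digit among $d_0,\dots,d_i$ is negative. Otherwise it is all 0s.

***Quotient with a constant dividend.*** For an integer $S\ge3$ and a large $z=2^L$, take
$$x=(z-\lambda)^2z^S,\qquad y=z^2-(\lambda+a)z+b=(z-\lambda)(z-a)+H. \tag{1}$$
The dividend is constant, and $y$ ranges over a tnum. The digits of the quotient come from the expansion
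$$\frac{(z-\lambda)^2}{y}=1+\sum_{s\ge1}c_sz^{-s}. \tag{2}$$
Comparing coefficients gives
$$c_1=a-\lambda,\quad c_2=a^2-b,\quad c_{s+1}=(\lambda+a)c_s-bc_{s-1}\quad(s\ge2). \tag{3}$$

For a hit, the factor $z-\lambda$ cancels, and the remaining pole has a negative residue. For a miss, a pole near $\lambda$ survives and dominates. Its residue is positive whatever the sign of $H$, because the numerator is a square.

For illustration, take $\lambda=100$ and $a=3$, ignoring the normalization in Definition 3.

| | $c_1$ | $c_2$ | $c_3$ | $c_4$ | $c_5$ |
|---|---|---|---|---|---|
| hit, $b=300$ | −97 | −291 | −873 | −2619 | −7857 |
| miss, $b=400$ | −97 | −391 | −1473 | 4681 | 1071343 |

**Lemma 6. Sign lemma.** For every pair of a line instance, $|c_s|<K^{6s}$ for all $s$, and $c_1,c_2,c_3<0$. For all $s\ge4$, $c_s$ is negative for a hit and positive for a miss.

**Lemma 7. Quotient gap.** Let $S\ge4$, $w=6S\ell+1$, $L\ge6(S+1)\ell+3$, and $n=(S+2)L$. Then (1) defines an $n$-trit constant $P$ and tnum $Q$. If there is no hit, $u(\mathrm{div}^*(P,Q))\le(S+2)w$. If there is a hit, $u(\mathrm{div}^*(P,Q))\ge(S-3)(L-w)$.

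***Remainder with a constant dividend.*** After tripling the dividend in (1), the quotient modulo 3 tells hits from misses. We append the pattern $0101\cdots01$, the binary expansion of one third, to the divisor. The remainder then displays $0101\cdots$ for a miss and $1010\cdots$ for a hit.

**Lemma 8. Remainder gap, constant dividend.** For every even $n>450\ell$, one can build in time polynomial in $n$ an $n$-trit constant $P$ and tnum $Q$ with the following property. If there is no hit, $u(\mathrm{mod}^*(P,Q))\le450\ell$. If there is a hit, $u(\mathrm{mod}^*(P,Q))\ge n-450\ell$.

***Remainder with a constant divisor.*** Let $W=K^{10}$ and take
$$x=(az+b)z^{S+5}+W(z^{S+2}+z^{S+1}),\qquad y=W\Big((z+\lambda)z^{S+3}+\sum_{i=0}^Sz^i\Big). \tag{4}$$
The dividend is affine in $a$ and $b$, so the only nonlinearity is the rounding of the quotient. This rounding detects whether $H>0$. Most digits of the remainder equal $-H-a$ when $H\le0$, and $W-H-a$ when $H>0$. They are negative exactly when $H=0$.

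**Lemma 9. Remainder gap, constant divisor.** Let $S\ge2$, $w=15\ell$, $L>w$, and $n=(S+7)L$. Then (4) defines an $n$-trit tnum $P$ and constant $Q$. If there is no hit, $u(\mathrm{mod}^*(P,Q))\le(S+7)w$. If there is a hit, $u(\mathrm{mod}^*(P,Q))\ge(S-1)(L-w)$.

**Theorem 10. Inapproximability of `div` and `mod`.** Fix $0<\varepsilon<1/2$. The following hold for `div` with a constant dividend, for `mod` with a constant dividend, and for `mod` with a constant divisor.

1. Deciding whether a given trit of the optimal result is known is coNP-complete.
2. It is NP-hard to distinguish optimal results with at least $(1-\varepsilon)n$ unknown trits from those with at most $n^\varepsilon$.
3. Unless P = NP, every sound polynomial-time operator outputs at least $(1-\varepsilon)n$ unknown trits on infinitely many inputs whose optimal result has at most $n^\varepsilon$.
4. Under ETH, every sound operator running in time $2^{o(n/\log^2n)}$ outputs at least $(1-\varepsilon)n$ unknown trits on infinitely many inputs whose optimal result has at most $\varepsilon n$.

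*Proof.* Apply Lemma 4 to a formula, and then Lemma 7, 8, or 9, with $S=\lceil16/\varepsilon\rceil$ in Lemmas 7 and 9. Both $(S-3)/(S+2)$ and $(S-1)/(S+7)$ are at least $1-\varepsilon/2$. So there is a constant $C=C(\varepsilon)$ such that, for every admissible width $n\ge C\ell$:

- an unsatisfiable formula gives at most $C\ell$ unknown trits;
- a satisfiable formula gives at least $(1-\varepsilon)n$ unknown trits.

Taking an admissible $n\ge(C\ell)^{1/\varepsilon}$ of polynomial size proves part 2.

The proofs of the three lemmas name positions that are known exactly when there is no hit. Moreover, two concrete operand pairs certify that a trit is unknown. This proves part 1.

Suppose a sound operator has only finitely many inputs of the kind in part 3. On large unsatisfiable formulas, it outputs fewer than $(1-\varepsilon)n$ unknown trits. On satisfiable formulas, soundness forces at least that many. It therefore decides 3-SAT in polynomial time.

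For part 4, use the same argument with the least admissible $n\ge C\ell/\varepsilon$. Then $n=O(m\log^2m)$, and the operator decides 3-SAT in time $2^{o(m)}$. ∎

Brute force takes time $2^{O(n)}$, so the exponent in part 4 is tight up to a factor of $\log^2n$.

### C. The Cost of Exact Answers

Theorem 2 enumerates every divisor. To show that this is essentially necessary, we need a reduction that spends only one unknown trit per variable. It rests on the fact that reducing $f(Z)$ modulo $Z-T$ evaluates the polynomial $f$ at $T$.

**Lemma 11. Polynomial embedding lemma.** Fix $k\ge2$ and $\mathrm{op}\in\{\mathrm{div},\mathrm{mod}\}$. Let $\Phi(t_1,\dots,t_\nu)$ be an integer polynomial of degree at most $k$ that is nonnegative on $\{0,1\}^\nu$. In polynomial time one can find a constant $x$, a tnum $Q$ with $u(Q)=\nu$, and a position $p$ with the following property. If $y\in\gamma(Q)$ has unknown bits $1-t_1,\dots,1-t_\nu$, then bit $p$ of $x\ \mathrm{op}\ y$ is 1 exactly when $\Phi(t)=0$.

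**Theorem 12. Enumerating divisors is necessary.** Under SETH, there is no $\delta\in(0,1)$ for which $\mathrm{div}^*$ or $\mathrm{mod}^*$ can be computed in time $(2-\delta)^{u(Q)}\mathrm{poly}(n)$, even with a constant dividend.

*Proof.* Let $\Phi$ count the violated clauses of a $k$-CNF formula on $\nu$ variables. Trit $p$ of the optimal result is a known 0 exactly when the formula is unsatisfiable. For each fixed $k$, the width is polynomial in $\nu$. The algorithm would thus solve $k$-SAT in time $(2-\delta)^\nu\mathrm{poly}(\nu)$ for every $k$. ∎

Another way to obtain an abstract operator is to evaluate a Boolean circuit on trits, using the optimal operator at each gate. Ripple-carry operators [8] are built in this style. Here no complexity assumption is needed.

**Theorem 13. Gate-by-gate operators are large.** Suppose a circuit of binary AND, binary OR, and NOT gates computes $n$-bit `div` or `mod`, and its gate-by-gate evaluation on trits is always optimal. Then it has $2^{n^{\Omega(1)}}$ gates.

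Finally, results with very few unknown trits can be found quickly. For `div`, and for `mod` by a constant, the $n^\varepsilon$ of Theorem 10 therefore cannot be lowered to $O(\log n)$ unless P = NP.

**Theorem 14. Nearly constant results are easy.** Let $U$ be the number of unknown trits of the optimal result. Then $\mathrm{div}^*(P,Q)$ can be computed in time $4^U\mathrm{poly}(n)$. For a constant $c\ge1$, $\mathrm{mod}^*(P,c)$ can be computed in time $2^U\mathrm{poly}(n)$.

## IV. Related Work

**Tnum arithmetic.** Regehr and Duongsaa [8] derived bit-level operators for arithmetic. Vishwanathan et al. [1] proved the kernel's addition and subtraction optimal. Edamana et al. [2] gave an empirically more precise, though not optimal, multiplication with machine-checked proofs. A constant-time successor operation on tnums appears in [11]. These works do not give an optimal division operator or a lower bound for one.

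**Testing and synthesis.** Taneja et al. [12] compare LLVM's analyses with solver-computed results. Peng et al. [3] synthesize sound known-bits operators, with unsigned remainder as their case study. Wang et al. [4] compute best transformers by bit-vector optimization. Unless P = NP, Theorem 10 limits the worst-case precision of every polynomial-time operator that works at all widths, however it was found.

**Hardness results.** The closest earlier work is that of Ikenmeyer et al. [9] on hazard-free circuits, which are the circuits whose three-valued evaluation is optimal. They prove that detecting hazards in a given circuit is NP-complete, and they transfer monotone lower bounds to hazard-free circuits. Theorem 13 uses their transfer argument; the new ingredient is the embedding into one division.

Hardness is also known for bit-vector satisfiability [13] and integer bound propagation [14]. In these problems, as in hazard detection, the input includes a formula, constraint system, or circuit. In Theorem 10 the instruction is fixed and only its operands vary.

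**Techniques.** Packing polynomials into integers is Kronecker substitution. Reading a dominant root from a linear recurrence is the idea of Bernoulli's method. Lemma 4 uses Beneš routing [10], and Lemma 11 uses the standard power-sum construction of sets with distinct $k$-fold sums.

## V. Conclusion

Division of a tnum by a constant has a short optimal operator. For the other three cases with a constant operand, returning all $\mu$s is close to the best worst-case behavior available in polynomial time, unless P = NP. We have not measured Listing 1 on BPF programs. We also leave open whether Theorem 14 extends to remainders with an unknown divisor.

## VI. Supplementary Material

### A. Proof for Division by a Constant

*Proof of Lemma 1.* Bit $k$ of $\lfloor x/c\rfloor$ is the parity of $\lfloor x'/c\rfloor$, where $x'=\lfloor x/2^k\rfloor$. It depends only on $x'\bmod 2c$.

Modulo $2c$, the number $2^j$ equals the *up step* $r_j\in[0,c)$ if $q_j$ is even, and the *down step* $-(c-r_j)\in[-c,0)$ if $q_j$ is odd. The possible residues of $x'$ are therefore $v+\delta$, where $\delta$ is any subset sum of the steps for $j\in J$.

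Let $t=v\bmod c$. If both inequalities hold, then $0\le t+\delta<c$ for all $\delta$, so the parity is constant.

If the right inequality fails, add up steps to $t$ one at a time. The first value that is at least $c$ is less than $2c$, so the parity changes. If the left inequality fails, add down steps instead. The first negative value is at least $-c$, and again the parity changes. ∎

### B. Proof of the Encoding Lemma

We use Beneš's theorem [10] in the following form. If $N=2^d$, every permutation of $\{0,\dots,N-1\}$ is a product of $2d-1$ *stages*, computable in polynomial time. Each stage swaps some disjoint pairs $\{p,p+\delta\}$ at one common distance $\delta$ and fixes all other positions.

*Proof of Lemma 4.* Assume each clause has exactly three literals, possibly repeated. Let $N$ be the least power of two with $N\ge3m$.

For $I\subseteq\{0,\dots,N-1\}$, an *$I$-word* is a number $\sum_{p\in I}\xi_p4^p$ with all $\xi_p\in\{0,1\}$. The $I$-words form a tnum, whose largest member we call $\mathbf 1_I$. We build linear equations in which each unknown ranges over the $I$-words for its own $I$.

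To *split* a word $X$ along a partition of its positions, introduce a word for each part and require that these sum to $X$. This forces them to be the restrictions of $X$ to the parts.

*Step 1: clauses.* Let $X$ be a word on all $N$ positions. For $0\le j\le2$ and $0\le i<m$, digit $jm+i$ holds the value of the variable in literal $j$ of clause $i$. Let $I_j^+$ and $I_j^-$ be the positions of the positive and negative $j$-th literals. Split $X$ into words $X_j^\pm$ on these six sets and a word on the unused positions. With two new words $Y,Y'$ on $I_0=\{0,\dots,m-1\}$, require
$$\sum_{j=0}^2 4^{-jm}\big(X_j^++\mathbf 1_{I_j^-}-X_j^-\big)=\mathbf 1_{I_0}+Y+Y'.$$
Base-4 digit $i$ on the left counts the true literals of clause $i$. The digits on the right range independently over $\{1,2,3\}$. So $Y,Y'$ exist exactly when every clause has a true literal.

*Step 2: consistency.* Take a permutation that cycles the occurrences of each variable and fixes the unused positions. The digits of $X$ come from a truth assignment exactly when this permutation fixes $X$.

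Factor the permutation into stages. For a stage of distance $\delta$, split the current word into its fixed part $V_0$, the lower ends $V_1$ of the pairs, and the upper ends $V_2$. Require the next word to equal $V_0+4^\delta V_1+4^{-\delta}V_2$. Finally, require the last word to equal $X$.

*Step 3: normal form.* Clear denominators and move the unknowns to the left. For each $I$-word $V$ introduced so far, add an $I$-word $\bar V$ with $V+\bar V=\mathbf 1_I$. Remove negative coefficients using $-V=\bar V-\mathbf 1_I$.

Name the unknowns $X_1,\dots,X_{k-1}$, add two constants $X_0=X_k=1$, and append $X_k=1$ as the last equation. The system now reads
$$\sum_{j=0}^k e_{ij}X_j=f_i\qquad(1\le i\le r).$$
Here $k,r=O(\log m)$, all $e_{ij}\ge0$, and all numbers have $O(m)$ bits. Each equation taken alone has a solution, so $f_i\ge0$. The whole system has a solution exactly when the formula is satisfiable.

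*Step 4: packing.* Let $D=2^{O(m)}$ be a power of two exceeding every $f_i$ and $(k+1)4^N\sum_{i,j}e_{ij}$. Put
$$a=\sum_{j=0}^kX_jD^j,\qquad \lambda_0=\sum_{i,j}e_{ij}D^{(k+1)i-j}.$$
The values of $a$ are odd and form a tnum $A$.

By the choice of $D$, the product $\lambda_0a$ has no carries in base $D$. The term $e_{ij}X_{j'}$ lands in digit $(k+1)i-j+j'$. Since $|j-j'|\le k$, this index is a multiple of $k+1$ only if $j=j'$. Hence digit $(k+1)i$ is the left side of equation $i$. The highest nonzero digit is digit $(k+1)r$, which always equals 1.

Let $B_0$ fix digit $(k+1)i$ to $f_i$ for $1\le i\le r$. Let all its other digits below digit $(k+1)r$ be unknown, and those above be zero. Digit 0 is unknown, so $B_0$ is not constant. The system holds exactly when $\lambda_0a\in\gamma(B_0)$.

Set $K=2D^{(k+1)r}$. For all $a\in\gamma(A)$ and $b_0\in\gamma(B_0)$, we have $a,\lambda_0,b_0<K$ and $\lambda_0a<K\le2b_0$. Multiplying $\lambda_0$ and $B_0$ by $K^4$ gives a line instance, with $m\le\ell=O(krm)=O(m\log^2m)$. ∎

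### C. Proofs of the Gap Lemmas

*Proof of Lemma 5.* Let $R_i=\sum_{j\le i}d_jz^j$, so $R\equiv R_i\pmod{z^{i+1}}$. Since all $|d_j|\le z-1$, we have $|R_{j-1}|<z^j$ for every $j$. Hence $R_i$ has the sign of its last nonzero digit, and $|R_i|<2^wz^i$.

If $R_i\ge0$, the low $(i+1)L$ bits of $R$ spell $R_i<2^wz^i$, so the padding is all 0s. Otherwise they spell $z^{i+1}+R_i>z^{i+1}-2^wz^i$, so it is all 1s. ∎

*Proof of Lemma 6.* The numbers $\lambda+a$, $b$, $|c_1|$, and $|c_2|$ are less than $K^5$. The bound on $|c_s|$ follows from (3) by induction. Clearly $c_1,c_2<0$. Two uses of (3) give
$$c_3=a(a^2+\lambda a-2b),\qquad c_4=(H-a^2)^2-a^2b .$$
As $2b-\lambda a$ is a positive multiple of $K^4>a^2$, we get $c_3<0$.

For a hit, $b=\lambda a$, and (3) has the solution $c_s=-(\lambda-a)a^{s-1}<0$.

For a miss, $|H-a^2|\ge K^4/2$, so $c_4>K^8/4-K^7>0$. The polynomial $X^2-(\lambda+a)X+b$ has real roots $\rho,\sigma$, because $(\lambda+a)^2>K^8>4b$. Both roots are positive, because their sum and product are. Recurrence (3) can be written as
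$$c_{s+1}-\sigma c_s=\rho\,(c_s-\sigma c_{s-1}).$$
Since $c_4-\sigma c_3>0$, induction gives $c_{s+1}>\sigma c_s>0$ for all $s\ge4$. ∎

*Proof of Lemma 7.* The first two paragraphs of this proof hold for all $S\ge3$.

The base-$z$ digits of $y$ are $b$ and $(z-1)-(\lambda+(a-1))$. Subtracting 1 from $a$ clears a known bit. The bits of $a-1$ lie below all set bits of $\lambda$. Subtracting from $z-1$ complements every bit. So the values of $y$ are exactly the members of a tnum, and $0<y<z^2$.

Since $z\ge8K^{6(S+1)}$, the series (2) converges, and
$$\frac xy=z^S+\sum_{s=1}^Sc_sz^{S-s}+\tau,\qquad \tau=\sum_{s>S}c_sz^{S-s},\qquad |\tau|<\tfrac14 . \tag{5}$$
By Lemma 6, $\tau<0$ for a hit and $\tau>0$ for a miss.

Thus $\lfloor x/y\rfloor$ has signed digits $d_S=1$ and $d_{S-s}=c_s$ for $1\le s\le S$, except that $d_0=c_S-1$ for a hit. All have absolute value less than $2^w$. Also $x<z^{S+2}=2^n$.

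All misses give the same sequence of signs. By Lemma 5 they agree on all $S+2$ paddings, which leaves only $(S+2)w$ positions. A hit and a miss have opposite signs in $d_0,\dots,d_{S-4}$, so they differ throughout those $S-3$ paddings. ∎

*Proof of Lemma 8.* Use (1) with $S=3$ and $L=25\ell$. Let $x_0=3(z-\lambda)^2z^3$, let $y_0$ be the divisor in (1), and let $q=\lfloor x_0/y_0\rfloor$. Multiplying (5) by 3 shows that $q\equiv0\pmod3$ for a miss and $q\equiv-1\pmod3$ for a hit.

Let $\kappa=z^6=4^{75\ell}$, so that $0\le q\le x_0<\kappa$ and $\kappa\equiv1\pmod3$. Let $M=2^{n-300\ell}$, a power of 4 exceeding $\kappa$, and let $\pi=(M-1)/3$. Define
$$x=x_0\kappa M+\kappa\pi,\qquad y=y_0\kappa M+\pi .$$
Both are less than $\kappa^2M=2^n$. The dividend is constant and the divisors form a tnum. We have
$$x-qy=(x_0\bmod y_0)\,\kappa M+(\kappa-q)\pi .$$
This lies in $[0,y_0\kappa M)$, so it equals $x\bmod y$.

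Write $\kappa-q=3t+j$, where $j=1$ for a miss and $j=2$ for a hit. Then $0\le t\le(\kappa-1)/3$. Since $3\pi=M-1$,
$$x\bmod y\equiv j\pi-t\pmod M .$$
Every base-4 digit of $j\pi$ is $j$, and $j\pi\bmod\kappa=j(\kappa-1)/3\ge t$. Subtracting $t$ therefore changes only the lowest $150\ell$ bits.

So bits $150\ell,\dots,n-300\ell-1$ of the remainder read $0101\cdots01$ for every miss and $1010\cdots10$ for every hit. There are $n-450\ell$ such bits. ∎

*Proof of Lemma 9.* In (4), $a$, $b$, and the two copies of $W$ occupy separate base-$z$ digits of $x$. Hence the dividends form a tnum. Both operands are less than $z^{S+7}$.

Let $e=1$ if $H>0$, and $e=0$ otherwise. Since $W$ divides $z$, the number $q=(az^2+Hz)/W-e$ is an integer. Expanding with $H=b-\lambda a$ gives
$$(az+b)z^2-Wq(z+\lambda)=(We-H\lambda)z+We\lambda .$$
Therefore
$$x-qy=\big((We-H\lambda)z+We\lambda\big)z^{S+3}+W(z^{S+2}+z^{S+1})-(az^2+Hz-We)\sum_{i=0}^Sz^i .$$
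This equals $\sum_{i=0}^{S+4}d_iz^i$ with the following digits.

| $i$ | $0$ | $1$ | $2,\dots,S$ | $S+1$ | $S+2$ | $S+3$ | $S+4$ |
|---|---|---|---|---|---|---|---|
| $d_i$ | $We$ | $We-H$ | $We-H-a$ | $W-H-a$ | $W-a$ | $We\lambda$ | $We-H\lambda$ |

We have $|H|\lambda<W$ and $|H|+a<W$. Hence all $|d_i|<K^{15}=2^w$, and $0\le d_{S+4}<W$.

For a miss, $|H|>a$, so every digit is nonnegative. For a hit, $d_2=\dots=d_S=-a<0$, and the highest nonzero digit is $d_{S+2}>0$. In both cases
$$0\le x-qy<(d_{S+4}+1)z^{S+4}\le Wz^{S+4}<y,$$
so $x-qy=x\bmod y$.

By Lemma 5, all $S+7$ paddings are 0s for every miss. For a hit, paddings $2,\dots,S$ are 1s. ∎

### D. Proofs for the Cost of Exact Answers

*Proof of Lemma 11.* On $\{0,1\}^\nu$, write $\Phi=\sum_{|I|\le k}\Phi_I\prod_{j\in I}t_j$. For $0\le j\le\nu$ let
$$e_j=\sum_{i=1}^kj^i(k\nu^k+1)^{i-1}.$$
These numbers increase from $e_0=0$ and are polynomially bounded in $\nu$. The digits of $e_{j_1}+\dots+e_{j_k}$ in base $k\nu^k+1$ are the first $k$ power sums of the indices. By Newton's identities, the sum determines the multiset of indices.

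Put $E=ke_\nu$ and $e_I=\sum_{j\in I}e_j$, and define
$$T(\zeta)=1+\sum_{j=1}^\nu t_j\zeta^{e_j},\qquad g(\zeta)=\zeta^{E+1}+\sum_I(k-|I|)!\,\Phi_I\,\zeta^{E-e_I},\qquad F=gT^k-\zeta^E .$$
The coefficient of $\zeta^{e_I}$ in $T^k$ is $\frac{k!}{(k-|I|)!}\prod_{j\in I}t_j$. So the coefficient of $\zeta^E$ in $F$ is $k!\,\Phi(t)-1$. It is negative if $\Phi(t)=0$ and positive otherwise. The leading coefficient of $F$ is 1.

Choose the least $w$ with $2^w>\|g\|_1(\nu+1)^k+1$, where $\|g\|_1$ is the sum of the absolute values of the coefficients of $g$. Let $z=2^{w+1}$. Then $F(z)>0$. By Lemma 5, bit $p=(E+1)(w+1)-1$ of $F(z)$ is 1 exactly when $\Phi(t)=0$.

From now on, evaluate $g,T,F$ at $z$. Let $Z\ge z^{E+1}$ be the least power of two that exceeds the value of $2gT^{k+1}$ at $t=(1,\dots,1)$. Then $Z>2FT$ for every $t$. Set
$$y=Z-T=(Z-1)-\sum_jt_jz^{e_j}.$$
These values form a tnum whose unknown bits are the $1-t_j$, and $0<F\le FT<y$.

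Let $x_0=gZ^k-z^E$, a positive constant. Since $Z\equiv T\pmod y$, we have $x_0=My+F$ for an integer $M$. Thus $x_0\bmod y=F$, which proves the claim for `mod`. Moreover,
$$\frac{x_0Z}{y}=MZ+F+\frac{FT}{y},$$
so $\lfloor x_0Z/y\rfloor=MZ+F$. This proves the claim for `div`, with dividend $x_0Z$. All numbers have polynomial length. ∎

*Proof of Theorem 13.* Alon and Boppana [15] proved that, for a suitable $s=s(V)$, monotone circuits detecting $s$-cliques in $V$-vertex graphs have size $2^{\Omega((V/\log V)^{1/3})}$.

Take edge variables $g_{ij}=g_{ji}$, with $g_{ii}=0$, and selector variables $t_{hi}$ for $1\le h\le s$ and $1\le i\le V$. Apply Lemma 11 with $k=3$ to
$$\Phi=\sum_h\Big(\sum_it_{hi}-1\Big)^2+\sum_{h<h'}\sum_{i,j}t_{hi}t_{h'j}(1-g_{ij}).$$
This polynomial vanishes exactly when the selectors list an $s$-clique. The resulting width is polynomial in $V$, so some $V=n^{\Omega(1)}$ fits into $n$ bits after adding leading zeros.

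Call the input with all variables equal to 0 the *base input*. There, output bit $p$ is 0. Given a graph, change to $\mu$ the input bits of all selectors and of the edges present in the graph. The optimal trit at $p$ is $\mu$ exactly when the graph has an $s$-clique.

The rest is the argument of [9]. Each wire carries its base value or $\mu$. Consider an AND gate whose inputs have base values $(0,0)$, $(1,1)$, or $(0,1)$. It outputs $\mu$ exactly when, respectively, both inputs, either input, or the first input is $\mu$. OR gates are dual, and NOT gates preserve $\mu$.

Tracking which wires carry $\mu$ therefore gives a monotone clique circuit no larger than the original circuit. Its size is $2^{n^{\Omega(1)}}$. ∎

*Proof of Theorem 14.* There are at most $2^U$ distinct concrete results. We list them and apply $\alpha$.

For `mod`, start from $\{P.v\bmod c\}$. For each unknown position $j$, replace the current set $R$ by $R\cup((R+2^j)\bmod c)$. Each intermediate set is a subset of the final one, so it has at most $2^U$ members.

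For `div`, a zero divisor contributes only 0. If $\gamma(Q)$ has a positive member, let $y_0$ be the least one, with $2^p\le y_0<2^{p+1}$. Dividends that differ only above position $p$ have different quotients by $y_0$. So $P$ has at most $U$ unknown trits above $p$.

Fix the bits of $x$ at positions $p$ and higher, in at most $2^{U+1}$ ways. The remaining bits change $x$ by less than $y_0$. For each positive divisor they thus give at most two quotients, attained at the least and greatest such $x$. Hence $2^{U+2}$ dividends suffice.

For each of these dividends $x$, start at $y=y_0$ and record $q=\lfloor x/y\rfloor$. If $q>0$, move to the least member of $\gamma(Q)$ exceeding $\lfloor x/q\rfloor$, if there is one, and repeat. This member can be found by binary search or by the successor operation of [11]. All skipped divisors give the quotient $q$, and each move lowers the quotient. So there are at most $2^U$ moves per dividend. ∎
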